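# Optimal Generalization Bounds for Off-Policy Learning under Sample Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from an unrepresentative sample should come with a bound on its value in the target population. Hatt, Tschernutter and Feuerriegel gave such a bound when selection odds are controlled by a parameter $\Gamma$, so that the density ratio lies in an interval $[l,u]$. Their remainder is of order $u/(l\eta)$ times the Rademacher complexity at sample size $n$, where $\eta$ is the overlap. We replace it by the Rademacher complexity at the effective sample size $m=\eta n/u$, and we prove a matching lower bound for every policy class. We then require one guarantee to hold for all admissible target populations at once. For classes of VC dimension $d$, the minimax rate is $\sqrt{d\log(e\Gamma)/m}$ if the learned policy must belong to the class, and $\sqrt{d/m}$ otherwise. A penalized majority vote attains the latter rate. These rates are tight up to universal constants whenever at most half of the population is selected.

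## 1 Introduction

Treatment policies are often learned from trials whose participants differ from the people who will later be treated. If the selection mechanism is unknown, the value of a policy in the target population is not identified. It can still be bounded, provided that selection is not arbitrarily strong.

Hatt, Tschernutter and Feuerriegel [1] take this route. They minimize a worst-case empirical value, and their main theorem shows that this value bounds the target value up to a statistical remainder. The remainder, however, grows quickly with the bias. When selection is rare, making it small takes a sample size proportional to $\Gamma^4/\eta^2$. This raises the question of how much data a guarantee actually requires.

In this paper, we show that the answer is proportional to $\Gamma/\eta$. The table lists the remainders for a class of dimension $d$, at fixed confidence and for large $n$.

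| Result | Guarantee holds for | Order of the remainder |
|---|---|---|
| [1, Theorem 1] | the true target | $\frac{u}{l\eta}\sqrt{d/n}$ |
| Theorems 1 and 2 | the true target | $\sqrt{ud/(\eta n)}$, optimal |
| Theorem 3 | all admissible targets, policy in the class | $\sqrt{ud\log(e\Gamma)/(\eta n)}$, optimal |
| Theorem 4 | all admissible targets, majority vote | $\sqrt{ud/(\eta n)}$, optimal |

Theorems 1 and 2 also cover arbitrary classes of randomized policies. Optimality is measured against a worst-case value that is sharp for deterministic policies in trials. The worst-case value of [1] is more conservative. For that value, Theorem 3 lowers the leading factor further, from $u/(l\eta)$ to $\sqrt{ul\log(e\Gamma)/\eta}$. Under rare selection, the dependence on $\Gamma$ thus drops from $\Gamma^2$ to $\sqrt{\log(e\Gamma)}$.

## 2 Preliminaries

This section fixes the model, recalls the bound to be improved, and reviews earlier work.

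### 2.1 Setup

An observation $Z=(X,T,Y)$ consists of covariates, a treatment $T\in\{0,1\}$, and an outcome with $|Y|\le C$. Smaller outcomes are better. We observe $n$ independent draws from a training law $Q$, with empirical law $Q_n$, and write $Qf$ for the expectation of $f$. A policy is a map $\pi:\mathcal X\to[0,1]$, and we put $\pi(1|x)=\pi(x)$ and $\pi(0|x)=1-\pi(x)$.

The target law $P$ satisfies consistency and ignorability. As in [1, Theorem 1], its behavior policy $\pi^b(a|x)=P(T=a\mid X=x)$ is given and is at least $\eta\in(0,1/2]$. Define
$$W=\frac1{\pi^b(T|X)},\qquad w_\pi=\pi(T|X)\,W .$$
Then $PW=2$, $Pw_\pi=1$, and the target policy value is $V_P(\pi)=P[w_\pi Y]$.

Let $p\in(0,1)$ be the overall probability of selection. In the model of [1], individual selection odds differ from the overall odds by a factor of at most $\Gamma\ge1$. Equivalently, $R=dP/dQ$ satisfies
$$l\le R\le u,\qquad l=p+\frac{1-p}{\Gamma},\qquad u=p+(1-p)\Gamma. \tag{1}$$
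We call $P$ *admissible* if it satisfies (1) and has behavior policy $\pi^b$. We assume throughout that the true target is admissible. We will use the following elementary facts:
$$\frac ul\le\Gamma^2,\qquad ul\le1+p\Gamma,\qquad u+\Gamma l=1+\Gamma .$$
If $p\le1/2$, then also $2u\ge1+\Gamma$ and $l\le u/(2u-1)$. The last inequality follows from $u+l-2ul=(1-p)(1-2p)(\Gamma-1)^2/\Gamma$.

For a confidence parameter $\delta\in(0,1)$, set
$$m=\frac{\eta n}{u},\qquad M=\lceil m\rceil,\qquad \tau=\log\frac7\delta ,$$
and assume $m\ge1$. The letters $c,c_0$ denote positive universal constants, and $c$ may change from line to line. The symbol $\asymp$ means equality up to such constants. Suprema and selections are assumed measurable, as holds for countable classes.

### 2.2 Problem Formulation

The worst-case policy value of [1] is
$$\overline V(\pi)=\max_{r\in[l,u]^n}\frac{\sum_i r_i\psi_\pi(Z_i)}{\sum_i r_i},$$
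where $\psi_\pi$ is a direct, weighting, or doubly robust score:
$$\psi^{\rm DM}_\pi=\sum_a\pi(a|X)\mu_a(X),\qquad \psi_\pi^{\rm IPW}=w_\pi Y,\qquad \psi_\pi^{\rm DR}=\psi_\pi^{\rm DM}+w_\pi\big(Y-\mu_T(X)\big).$$
The direct score uses the target regression functions $\mu_a$. The doubly robust score may use any fixed functions with $|\mu_a|\le C$. In all three cases, $P\psi_\pi=V_P(\pi)$ and $|\psi_\pi|\le3CW$. The normalized weighting score of [1] equals $(2/Q_nW)\,\psi^{\rm IPW}_\pi$, so our bounds apply to its worst-case value multiplied by $Q_nW/2$.

Theorem 1 of [1] states that, with probability at least $1-\delta$, every $\pi$ in a class $\Pi$ satisfies
$$V_P(\pi)\le\overline V(\pi)+2C\,\frac ul\,K_\psi\Big(\mathcal R_n(\Pi)+\sqrt{18\log(4/\delta)/n}\Big). \tag{2}$$
Here $\mathcal R_n(\Pi)=\mathbb E_\sigma\sup_\pi|n^{-1}\sum_i\sigma_i\pi(X_i)|$, with independent uniform signs $\sigma_i$. The constant $K_\psi$ equals $1$ for the direct score and is of order $1/\eta$ otherwise. Our aim is to find the best possible guarantee of this kind.

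### 2.3 Related Work

**Selection bias and confounding.** Bounds of the form $\overline V$ go back to Aronow and Lee [2]. Lei, Sahoo and Wager [3] identify optimal unrestricted policies in a conditional selection model. For unobserved confounding, Kallus and Zhou [4] and Hess et al. [5] prove guarantees similar to (2). The constant in [5] is linear in $\Gamma$. For known importance weights, Cortes, Mansour and Mohri [6] obtain second-moment bounds with logarithmic factors.

**Risk-averse learning.** The sharp worst-case value is a mixture of a mean and a conditional value-at-risk (CVaR) [3, 7, 8]. Policies that optimize CVaR are studied in [9, 10]. The general bounds in [11, 12] scale with the Lipschitz constant of the risk, which here is $u$ rather than $\sqrt u$. Burgh and Melo [13] obtain a square-root dependence on the tail level in a marginal treatment effect model, so the square root itself has precedent. To our knowledge, the following are new: the characterization for every policy class, the factor $\sqrt{ul}$ for $\overline V$, and the two exact rates in Section 4.

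**Agnostic classification.** Hanneke, Larsen and Zhivotovskiy [14] showed that learners confined to the hypothesis class lose a logarithmic factor when the best error is small. Theorem 3(c) is an analogue of their result. Mathiasen, Qian and Zhivotovskiy [15] gave an optimal unrestricted classifier. Our problem is a family of weighted classification problems indexed by an unknown threshold. Running their learner on a grid of thresholds and validating with a union bound leaves an extra term $\sqrt{\log(m)/m}$, which Theorem 4 avoids.

Our algorithm borrows rejection sampling from [16], the idea of building a candidate list from realizable learners from [17], and Vapnik's structural risk minimization. It relies on the majority-of-three theorem of Rawal and Zhivotovskiy [18], which was conjectured and proved in expectation in [19].

## 3 Generalizing at the Effective Sample Size

We first introduce the benchmark for our guarantees (Section 3.1). We then improve (2) (Section 3.2) and show that the result is optimal for every policy class (Section 3.3).

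### 3.1 A Sharp Worst-Case Policy Value

**Definition 1** (Dual worst-case value.) Let $\phi(y)=\max(ly,uy)$. For $|q|\le C$, define
$$f_{\pi,q}=w_\pi\,\phi(Y-q),\qquad F(\pi,q)=q+Qf_{\pi,q},\qquad U(\pi)=\min_{|q|\le C}F(\pi,q).$$
Define $F_n$ and $U_n$ in the same way with $Q_n$ in place of $Q$, and let $U^*=\inf_{\pi\in\Pi}U(\pi)$.

The next statement adapts known duality arguments [3, 7, 8] to the present model.

**Proposition 1.** *Every admissible $P$ and every policy satisfy $V_P(\pi)\le U(\pi)$. If $Q$ also has behavior policy $\pi^b$ and $\pi$ is deterministic, then some admissible $P$ attains equality. In that case, $F(\pi,\cdot)$ is minimized at any $\Gamma/(1+\Gamma)$-quantile of the outcome under $\pi$ in the training population.*

The proof is in Appendix A.1. The condition on $Q$ holds in a trial that randomizes after enrollment.

### 3.2 Theoretical Guarantees for the Target Population

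For a finite collection of points $(x_i)_{i\in I}$, let $\mathrm{Rad}(x_I)=\mathbb E_\sigma\sup_{\pi\in\Pi}\sum_{i\in I}\sigma_i\pi(x_i)$. We measure complexity on $M$ points:
$$\widehat{\mathcal R}_M=\max_{I\subseteq[n],\,|I|=M}\frac{\mathrm{Rad}(X_I)}M\ \le\ \mathfrak R_M=\sup_{x_1,\dots,x_M}\frac{\mathrm{Rad}(x_{[M]})}M\ \le\ \frac12 .$$
The first quantity depends only on the training covariates.

**Theorem 1** (Generalization bound at the effective sample size.) *Let $\Pi$ be any policy class, let $P$ be admissible, and put*
$$\Delta=72\,\widehat{\mathcal R}_M+2\sqrt{\tau/m}+17\,\tau/m .$$
*Each of the following holds with probability at least $1-\delta$, uniformly over $\pi\in\Pi$.*

*(a) $V_P(\pi)\le\overline V(\pi)+8C\Delta$, for any one of the three scores. For the direct score, $\eta$ may be replaced by $1$.*

*(b) $V_P(\pi)\le U_n(\pi)+2C\Delta$.*

The proof is in Appendix A.2. The assumptions are those of (2). In particular, selection may depend on $X$, $T$ and $Y$.

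Since $M\widehat{\mathcal R}_M\le n\mathcal R_n(\Pi)$, the remainder in (a) is at most $c\,l$ times the remainder in (2) whenever $\tau\le n$. The gain is usually much larger. If $\mathfrak R_M\le c\sqrt{d/M}$, as for logistic policies with $d$ parameters, the sample size needed for a remainder $C\epsilon$ falls from order $(u/l)^2d/(\eta\epsilon)^2$ to order $ud/(\eta\epsilon^2)$.

### 3.3 Optimality for Every Policy Class

A remainder can always be reduced by making the worst-case value more conservative. A meaningful notion of optimality must therefore concern the entire bound.

**Definition 2** (Accuracy.) A *learner* is given the data, $\pi^b$ and the model parameters. It returns a policy $\hat\pi$ and a number $\hat U$, possibly using randomization. It is *proper* if $\hat\pi\in\Pi$ always. It has *accuracy* $\epsilon$ if, for every $Q$, $\pi^b$ and admissible $P$,
$$\Pr\big(V_P(\hat\pi)\le\hat U\le U^*+\epsilon\big)\ge1-\delta. \tag{3}$$

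**Theorem 2** (Minimax accuracy.) *Let $p\le1/2$ and $\delta\le1/20$. For every nonempty class $\Pi$, the best accuracy of a proper learner is*
$$\asymp C\min\big\{1,\ \mathfrak R_M+\sqrt{\tau/m}\big\}.$$
*If $\Pi$ is deterministic with VC dimension $d\ge1$, this is $\asymp C\min\{1,\sqrt{(d+\tau)/m}\}$, and the lower bound holds for all learners. The lower bounds remain true when $Q$ is required to have behavior policy $\pi^b$.*

The proof is in Appendix A.3. The upper bound is attained by minimizing $U_n$.

## 4 Generalizing to All Target Populations at Once

In (2) and in Theorem 1, the target is fixed before the data are drawn. A policy may also be deployed in several populations, or in one chosen afterwards. We say that a learner has *simultaneous accuracy* $\epsilon$ if (3) holds with $V_P(\hat\pi)$ replaced by its supremum over admissible $P$.

Throughout this section, $Q$ has behavior policy $\pi^b$. By Proposition 1, the supremum then equals $U(\hat\pi)$ for deterministic $\hat\pi$. We treat proper learners in Section 4.1 and unrestricted learners in Section 4.2.

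### 4.1 Policies from the Class

**Theorem 3** (Simultaneous generalization bound.) *Let $\Pi$ have pseudo-dimension at most $d\ge1$, and put $\kappa=(d\log(e\Gamma)+\tau)/m$. If $\kappa\le c_0$, then with probability at least $1-\delta$, all $\pi\in\Pi$ and all admissible $P$ satisfy*

*(a) $V_P(\pi)\le U(\pi)\le U_n(\pi)+cC\sqrt\kappa$;*

*(b) $V_P(\pi)\le\overline V(\pi)+cC\big(\sqrt{l\kappa}+\kappa\big)$, for a given weighting or doubly robust score.*

*(c) Moreover, let $p\le1/2$ and $\delta\le1/20$, with $\kappa$ unrestricted. There is a deterministic class of VC dimension $d$ for which the best simultaneous accuracy of a proper learner is $\asymp C\min\{1,\sqrt\kappa\}$.*

The proof is in Appendix A.4. Logistic policies with $d$ parameters satisfy the hypothesis. The leading term in (b) is of order
$$C\sqrt{\frac{ul\,\big(d\log(e\Gamma)+\tau\big)}{\eta n}},$$
and $ul\le2$ whenever $p\le1/\Gamma$. Remark 1 in the appendix shows that the factor $\sqrt{ul/\eta}$ is necessary.

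### 4.2 Penalized Majority Vote

By Theorem 3(c), only a learner that leaves the class can remove the logarithm. We now construct such a learner. Let $\Pi$ be deterministic with VC dimension $d\ge1$, and rescale so that $C=1$. We write $\mathrm{Maj}$ for the pointwise majority of three policies, indicators, or sets.

For a deterministic policy $h$, define
$$I_h=\mathbf 1\{h(X)=T\},\qquad g_q=W\phi(Y-q),\qquad B=2u/\eta .$$
Then $f_{h,q}=I_hg_q$ and $|g_q|\le B$. Attach an independent mark $\xi\sim\mathrm{Unif}[0,1]$ to each observation, and define the *loss set*
$$E_q(h)=\big\{(Z,\xi):\ B\xi<I_h\,g_q^++(1-I_h)\,g_q^-\big\},$$
where $g_q^\pm$ are the positive and negative parts. Directly from the definition,
$$B\Pr(E_q(h))=F(h,q)-q+Qg_q^- . \tag{4}$$
The map $h\mapsto E_q(h)$ commutes with $\mathrm{Maj}$, and the family $\{E_q(\pi):\pi\in\Pi\}$ has VC dimension at most $d$.

The first step replaces $\Pi$ by a list whose length is bounded in terms of $m$ and $d$ alone.

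**Lemma 1** (Short lists.) *Let $m\ge d$. For every marked sample $\mathcal D$ and every $q$, there is a list $\mathcal L(\mathcal D,q)$ of at most $(7em/d)^{2d}$ majorities of three members of $\Pi$ with the following property. Whenever $\pi\in\Pi$ satisfies $|E_q(\pi)\cap\mathcal D|\le7m$, some $h$ in the list satisfies $E_q(h)\cap\mathcal D\subseteq E_q(\pi)$.*

The proof is in Appendix A.5. We state the algorithm for four independent samples of size $n$. Splitting one sample into four parts changes only the constants.

> **Algorithm 1** (Penalized majority vote)
>
> **Input:** marked samples $\mathcal D_1,\dots,\mathcal D_4$ and a sufficiently large universal constant $K$.
>
> 1. Set $\varepsilon=\sqrt{(d+\tau)/m}$. If $\varepsilon>1$, return any member of $\Pi$ and $\hat U=1$. Otherwise, let $\mathcal T=\{1,1-\varepsilon,1-2\varepsilon,\dots\}\cap[-1,1]$.
> 2. Let $\Lambda_0$ consist of one arbitrary member of $\Pi$ and all policies $\mathrm{Maj}(h_1,h_2,h_3)$ with $h_j\in\mathcal L(\mathcal D_j,q)$ for $j=1,2,3$ and some $q\in\mathcal T$.
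> 3. For $k\ge0$, let $\Lambda_{k+1}$ consist of all majorities of three members of $\Lambda_k$, with repetitions allowed.
> 4. With $F_n$ computed on $\mathcal D_4$, minimize $F_n(h,q)+K4^k\varepsilon$ over $k\ge0$, $h\in\Lambda_k$ and $q\in\mathcal T$.
>
> **Output:** the minimizing policy $\hat\pi$ and the minimum value $\hat U$.

The reason for the hierarchy is as follows. The logarithm in Theorem 3 arises when many good policies incur their large losses on different rare sets. A majority vote would remove those losses. Hence, once a further round of voting brings little gain, the good policies must incur their losses in nearly the same places. They can then be covered by a net whose size does not depend on $\Gamma$. Inequality (10) makes this precise, jointly in the policy and the threshold.

**Theorem 4** (Optimal simultaneous accuracy.) *For every deterministic class of VC dimension $d\ge1$, Algorithm 1 returns a deterministic policy such that, with probability at least $1-\delta$,*
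$$\sup_{P\ \mathrm{admissible}}V_P(\hat\pi)=U(\hat\pi)\ \le\ \hat U\ \le\ U^*+cC\min\Big\{1,\sqrt{\frac{u\,(d+\tau)}{\eta n}}\Big\}.$$
*If $p\le1/2$ and $\delta\le1/20$, then for every such class, no learner has simultaneous accuracy of smaller order.*

The proof is in Appendix A.6. The same proofs bound $U(\hat\pi)-U^*$ from above and below when $l=0$ and $u=1/\alpha$. In that case, $U$ is the CVaR at tail level $\alpha$, the criterion of [9, 10]. With a known behavior policy and fixed $\delta\le1/20$, the minimax regret for that criterion is therefore of order $C\min\{1,\sqrt{d/(\alpha\eta n)}\}$.

## 5 Conclusion

In the selection model of [1], bias and limited overlap reduce the sample size from $n$ to $\eta n/u$, and this describes the minimax accuracy of proper learners for every policy class. A guarantee for all admissible targets costs proper learners a further factor $\sqrt{\log(e\Gamma)}$ on the hardest VC classes. A penalized majority vote avoids this factor.

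The results are statistical. We have not optimized the constants, and we do not claim that Algorithm 1 is computationally efficient. As in (2), the behavior policy is taken as known. The lower bounds assume $p\le1/2$.

## A Mathematical Appendix

By rescaling, we take $C=1$ throughout.

### A.1 Proof of Proposition 1

Since $\phi(y)\ge Ry$ and $Pw_\pi=1$, every $q$ satisfies
$$F(\pi,q)\ge q+Q[Rw_\pi(Y-q)]=V_P(\pi).$$

For the second claim, let $\nu$ be the law of $(X,Y)$ under the probability measure $w_\pi\,dQ$. Let $q$ be a $\Gamma/(1+\Gamma)$-quantile of $Y$ under $\nu$. Set $\omega(y)=u$ for $y>q$ and $\omega(y)=l$ for $y<q$. Because $u+\Gamma l=1+\Gamma$, we can choose $\omega(q)\in[l,u]$ so that $\nu[\omega(Y)]=1$.

Define $R=\omega(Y)$ on $\{T=\pi(X)\}$ and $R=\mathbb E_\nu[\omega(Y)\mid X]$ elsewhere. Then $l\le R\le u$, $QR=1$, and $\mathbb E_Q[R\mid X,T]$ does not depend on $T$. Thus $dP=R\,dQ$ is admissible, and
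$$V_P(\pi)=\nu[\omega(Y)Y]=q+\nu[\phi(Y-q)]=F(\pi,q)\ge U(\pi).\qquad\square$$

We record some facts for later use. Since $lQw_\pi\le Pw_\pi=1$, we have $Qf_{\pi,q}^-\le2$. Likewise, $Qg_q^-\le Q[2lW]\le4$. Using also that $\phi$ is nondecreasing, we get, for $s\ge0$,
$$F(\pi,q)\ge-1,\quad F(\pi,1)\le1,\quad Q|f_{\pi,q}|\le F(\pi,q)+5,\quad F(\pi,q+s)\le F(\pi,q)+s. \tag{5}$$
Recall that $B=2u/\eta=2n/m$. If $|f|\le2B$ and $Q|f|\le\beta$, then $Qf^2\le2B\beta$. Bernstein's inequality then gives
$$|Q_nf-Qf|\le c\big(\sqrt{\beta y/m}+y/m\big), \tag{6}$$
where each of the two one-sided bounds fails with probability at most $e^{-y}$.

Finally, we use Haussler's bound [21]. A $[0,1]$-valued class of pseudo-dimension at most $d\ge1$ has covering number at most $(c/s)^{cd}$ at radius $s\in(0,1]$, in $L_1(\nu)$ and in $L_2(\nu)$, for every probability measure $\nu$.

### A.2 Proof of Theorem 1

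The quantity $\mathrm{Rad}(x_I)$ is subadditive in $I$, and it is nondecreasing in $I$ by Jensen's inequality. Splitting $I$ into blocks of size at most $M$ therefore gives
$$\mathrm{Rad}(X_I)\le(M+|I|)\,\widehat{\mathcal R}_M,\qquad \mathrm{Rad}(x_I)\le(M+|I|)\,\mathfrak R_M . \tag{7}$$

**Lemma 2.** *Let $h_\pi(Z)=h^0(Z)+h^1(Z)\pi(X)$ satisfy $|h_\pi|\le AW$ for every policy $\pi$. With probability at least $1-3e^{-\tau}$,*
$$\sup_{\pi\in\Pi}\big(Ph_\pi-Q_n[Rh_\pi]\big)\le A\Delta .$$

*Proof.* We use [20, Theorem 2.1] with $\alpha=1/2$. For functions with values in an interval of length $b$ and variance at most $v$, it states that, with probability at least $1-2e^{-\tau}$,
$$\sup_f(Qf-Q_nf)\le\frac6n\,\mathbb E_\sigma\sup_f\sum_i\sigma_if(Z_i)+\sqrt{\frac{2v\tau}n}+\frac{16\,b\tau}{3n}.$$
For $f=Rh_\pi$, we may take $b=2uA/\eta$. We may also take $v=2uA^2/\eta$, because $Q[R^2h_\pi^2]\le uA^2PW^2$ and $PW^2\le2/\eta$. The last two terms are then $2A\sqrt{\tau/m}$ and $\frac{32}3A\tau/m$.

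For the first term, we use the thinning argument behind classical multiplier inequalities. Since $|h^1|\le2AW$, the variables
$$\beta_i=\frac{\eta\,R(Z_i)\,|h^1(Z_i)|}{2uA}$$
lie in $[0,1]$, and $\mathbb E\sum_i\beta_i\le2m$. Hence $\mathbb E\exp(\sum_i\beta_i)\le e^{2(e-1)m}$, and $\sum_i\beta_i\le4m+\tau$ with probability at least $1-e^{-\tau}$.

Given the data, let the random set $I$ contain each index $i$ independently with probability $\beta_i$. By Jensen's inequality and (7),
$$\mathbb E_\sigma\sup_\pi\sum_i\sigma_i\beta_i\pi(X_i)\le\mathbb E_I\,\mathrm{Rad}(X_I)\le\Big(M+\sum_i\beta_i\Big)\widehat{\mathcal R}_M\le(6m+\tau)\widehat{\mathcal R}_M .$$
The term $h^0$ has zero mean over the signs, and the sign of $h^1(Z_i)$ can be absorbed into $\sigma_i$. So the first term is at most
$$\frac{12A}m(6m+\tau)\widehat{\mathcal R}_M\le72A\widehat{\mathcal R}_M+6A\tau/m .$$
Adding the three terms proves the lemma. $\square$

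*Part (b).* Apply Lemma 2 to $h_\pi=w_\pi(Y-q)$ with $A=2$, for $q=1$ and for $q=-1$. The deviation is affine in $q$, so the bound extends to all $|q|\le1$. With probability at least $1-6e^{-\tau}$, all $\pi$ and $q$ therefore satisfy
$$F_n(\pi,q)\ge q+Q_n[Rw_\pi(Y-q)]\ge V_P(\pi)-2\Delta .$$

*Part (a).* Argue in the same way with $h_\pi=\psi_\pi-q$ and $A=4$, and then set $q=V_P(\pi)$. This gives $Q_n[R(\psi_\pi-V_P(\pi))]\ge-4\Delta$ for all $\pi$. The true weights are feasible in the definition of $\overline V$, so
$$V_P(\pi)-\overline V(\pi)\le4\Delta/Q_nR .$$
If $n\ge8u\tau$, the Chernoff bound for $R/u\in[0,1]$ gives $Q_nR\ge1/2$, except with probability $e^{-n/(8u)}\le e^{-\tau}$. If $n<8u\tau$, then $8\Delta\ge17/\eta$, whereas $V_P(\pi)-\overline V(\pi)\le4/\eta$ always. The total failure probability is at most $7e^{-\tau}=\delta$.

For the direct score, $|\psi_\pi|\le1$. The same proof applies with both $W$ and $\eta$ replaced by $1$. $\square$

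### A.3 Proof of Theorem 2

**Upper bound.** Returning $\hat U=1$ has accuracy $2$, so assume $\tau\le m$. Let $\hat\pi$ minimize $U_n$ over $\Pi$ up to $\sqrt{\tau/m}$, and put $\hat U=U_n(\hat\pi)+2\Delta$. By the proof of Theorem 1(b), $V_P(\hat\pi)\le\hat U$ except with probability $6e^{-\tau}$.

By (5), we can fix $\pi\in\Pi$ and $q$ with $F(\pi,q)\le\min\{1,U^*+\sqrt{\tau/m}\}$. Then $Q|f_{\pi,q}|\le6$. By (6), except with probability $e^{-\tau}$,
$$\inf_{\pi'\in\Pi}U_n(\pi')\le F_n(\pi,q)\le U^*+c\sqrt{\tau/m}. \tag{8}$$
This proves the upper bound. For VC classes, Dudley's entropy bound and Haussler's bound give $\mathfrak R_M\le c\sqrt{d/M}$.

**Hard instances.** Fix points $x_1,\dots,x_N$, not necessarily distinct, and a vector $\sigma\in[-1,1]^N$. Let $J$ be uniform on $[N]$, let $T\sim\mathrm{Bern}(\eta)$, and let $G\in\{0,1\}$ be a hidden group. These three variables are independent under both laws, with
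$$P(G=1)=\frac12,\qquad Q(G=1)=\frac1{2u}.$$
Set $X=x_J$. If $G=0$, both potential outcomes equal $-1$. If $G=1$, then $Y(0)=0$, and $Y(1)\in\{-1,1\}$ has mean $\sigma_J$.

The density ratio is $u$ on $\{G=1\}$ and $u/(2u-1)\in[l,1]$ on $\{G=0\}$. The ratio for the observed variables is a conditional expectation of it, so $P$ is admissible. Since $Y+1$ vanishes on $\{G=0\}$, we have $F(\pi,-1)=V_P(\pi)$. Hence every policy satisfies
$$U(\pi)=V_P(\pi)=-\frac12+\frac1{2N}\sum_j\sigma_j\pi(x_j). \tag{9}$$

**The complexity term.** We compare Rademacher averages at two sample sizes, a device also used in [22]. Assume $r:=M\mathfrak R_M>0$. Choose $M$ points with $\mathrm{Rad}\ge r/2$, and repeat each of them $L=2700$ times, so that $N=LM$. By Hölder's inequality, a sum of $L$ signs has expected absolute value at least $\sqrt{L/3}=30$. Applying Jensen's inequality to these absolute values gives
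$$r_N:=\mathrm{Rad}(x_{[N]})\ge15r .$$

Draw $\sigma$ uniformly from $\{-1,1\}^N$. Let $\mathcal J$ be the set of indices $J_i$ of observations with $G_i=T_i=1$. This set is independent of $\sigma$, and $\mathbb E|\mathcal J|\le m/2$. Given all $(J_i,G_i,T_i)$ and the learner's randomization, $\hat\pi$ depends only on the signs indexed by $\mathcal J$. For a proper learner, (7) thus yields
$$\mathbb E\sum_j\sigma_j\hat\pi(x_j)=\mathbb E\sum_{j\in\mathcal J}\sigma_j\hat\pi(x_j)\ge-\mathbb E\,\mathrm{Rad}(x_{\mathcal J})\ge-\tfrac32r .$$
Consequently, the nonnegative variable
$$D=\sum_j\sigma_j\hat\pi(x_j)-\inf_{\pi\in\Pi}\sum_j\sigma_j\pi(x_j)$$
satisfies $\mathbb ED\ge0.9\,r_N$.

Moreover, $D\le\|\sigma\|:=\sup_{\pi,\pi'\in\Pi}\sum_j\sigma_j(\pi-\pi')(x_j)$, which is a seminorm with mean $2r_N$. Every seminorm satisfies $\mathbb E\|\sigma\|^2\le2(\mathbb E\|\sigma\|)^2$ by [23], so $\mathbb ED^2\le8r_N^2$. The Paley–Zygmund inequality now gives
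$$\Pr(D>r)\ge\Pr(D>0.1\,\mathbb ED)\ge0.9^4/8>1/20 .$$
By (9), there is therefore an instance on which $V_P(\hat\pi)-U^*>\mathfrak R_M/5400$ with probability greater than $\delta$.

**The confidence term.** Take $N=1$ and any $\pi_1\in\Pi$. After exchanging the arms if necessary, we have $\pi_1(x_1)\ge1/2$. Compare the instances $\sigma_1=0$ and $\sigma_1=-\gamma$, where $\gamma^2=\min\{1,\log(1/(4\delta))/m\}$.

In the first instance, every policy has value $-1/2$. In the second, $U^*\le-1/2-\gamma/4$. If any learner had accuracy below $\gamma/4$, the event $\{\hat U\ge-1/2\}$ would distinguish the instances with both error probabilities at most $\delta$. The KL divergence of the second sample law from the first is at most $n\eta\gamma^2/(2u)=m\gamma^2/2$. The Bretagnolle–Huber inequality would then give
$$2\delta\ge\tfrac12e^{-m\gamma^2/2}\ge\sqrt\delta,$$
which is false. Since $\log(1/(4\delta))\asymp\tau$, this gives the confidence term.

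**Improper learners.** Let a deterministic class $\Pi$ shatter a set $\mathcal X_0$ of size $d$. Apply the argument for the complexity term to the class $\Pi'$ of all maps $\mathcal X_0\to[0,1]$. Every learner is proper for $\Pi'$, and by (9), the two classes have the same $U^*$ on the hard instances. If $M\le d$, then $\mathfrak R_M(\Pi')=1/2$. Otherwise, repeating each point $\lfloor M/d\rfloor$ times shows that $\mathfrak R_M(\Pi')\ge c\sqrt{d/M}$. $\square$

### A.4 Proof of Theorem 3

Let $\mathcal F$ consist of the functions $\theta f_{\pi,q}$ with $|q|\le1$ and the functions $\theta\phi(\psi_\pi-q)$ with $|q|\le2$, where $\theta\in[0,1]$ and $\pi\in\Pi$.

**Lemma 3.** *For fixed $r\in[l,17]$, with probability at least $1-e^{-\tau}$, every $f\in\mathcal F$ with $Q|f|\le r$ satisfies $|Q_nf-Qf|\le c(\sqrt{r\kappa}+\kappa)$.*

*Proof.* Suppose that a class has an envelope $\Phi\le b$, and that its covering numbers at radius $s\|\Phi\|_{L_2(\nu)}$ are at most $(c/s)^{cd}$, uniformly in $\nu$. Suppose also that $\sup_fQf^2\le v\le Q\Phi^2$. Then [24, Corollary 5.1], combined with Talagrand's concentration inequality, gives with probability at least $1-e^{-\tau}$
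$$\sup_f|Q_nf-Qf|\le c\big(\sqrt{vy/n}+by/n\big),\qquad y=d\log(e\,Q\Phi^2/v)+\tau .$$

Our functions are bounded by $5uW$ and are $cuW$-Lipschitz in each of $\theta$, $q$ and $\pi(X)$. Take $\Phi=10u\max(W,\eta^{-1/2})$. The covering condition follows from grids for $\theta$ and $q$, and from Haussler's bound under the measure proportional to $\Phi^2d\nu$.

We may take $b=10u/\eta$ and $v=5ur/\eta$. Since $QW=2$, we have $100u^2/\eta\le Q\Phi^2\le300u^2/\eta$. Thus $1\le Q\Phi^2/v\le60\Gamma^2$, and the claim follows. $\square$

*Part (a).* Apply Lemma 3 with $r=7$, and call the resulting bound $s$. If $c_0$ is small enough, then $s\le\min\{1,c\sqrt\kappa\}$. Write $f=f_{\pi,q}$.

If $F(\pi,q)\le2$, then $Q|f|\le7$ by (5), and so $F_n(\pi,q)\ge U(\pi)-s$.

Otherwise, let $\theta=(2-q)/Qf\in(0,1)$. Then $Q|\theta f|\le(2-q)+2Qf^-\le7$, so $Q_n[\theta f]\ge2-q-s\ge0$. It follows that $Q_nf\ge2-q-s$, and hence $F_n(\pi,q)\ge1\ge U(\pi)$. Minimizing over $q$ proves (a).

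*Part (b).* Let $s=K'(\sqrt{l\kappa}+\kappa)$, where the universal constant $K'$ is so large that $c(\sqrt{(s+16l)\kappa}+\kappa)\le s$ for the constant $c$ of Lemma 3. Choose $c_0$ so that $s\le1$, and apply the lemma with $r=s+16l$.

Take any $\pi\in\Pi$ and any admissible $P$. Put $q=V_P(\pi)-s$ and $f=\phi(\psi_\pi-q)$. Then
$$Qf\ge Q[R(\psi_\pi-q)]=s,\qquad Qf^-\le l\,Q[3W+2]=8l .$$
With $\theta=s/Qf$, we get $Q[\theta f]=s$ and $Q|\theta f|\le r$. The lemma therefore gives $Q_nf\ge0$.

Choose $r_i=u$ if $\psi_\pi(Z_i)\ge q$, and $r_i=l$ otherwise. Then $\sum_ir_i(\psi_\pi(Z_i)-q)=nQ_nf\ge0$, so $\overline V(\pi)\ge q$. This proves (b).

*Part (c).* The upper bound follows from (a) and (8), or from $\hat U=1$ when $\kappa>c_0$. Theorem 2 supplies the term $\tau$ in the lower bound. It remains to obtain the term $d\log(e\Gamma)$.

Let $k=\lceil4u\rceil$, let $X$ be uniform on $[d]\times[k]$, and let $T\sim\mathrm{Bern}(\eta)$ be independent of $X$. For $v\in[k]^d$, let $\pi_v$ treat exactly the cells $(i,v_i)$. This class has VC dimension $d$.

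Draw $v^*$ uniformly from $[k]^d$, and set $\gamma^2=\min\{1,d\log(k)/m\}$. Under $Q$, untreated outcomes equal $-1$. Treated outcomes are $\pm1$, with mean $-\gamma$ in the cells $(i,v_i^*)$ and mean $0$ elsewhere.

Let $\mathrm{err}(v)$ be the fraction of coordinates in which $v$ and $v^*$ differ. Under $\pi_v$, the outcome equals $1$ with probability
$$\frac{1-\gamma+\gamma\,\mathrm{err}(v)}{2k}\le\frac1{1+\Gamma}.$$
By Proposition 1, $U(\pi_v)=F(\pi_v,-1)$, and therefore
$$U(\pi_v)-U^*=\frac{u\gamma}k\,\mathrm{err}(v)\ge\frac\gamma5\,\mathrm{err}(v).$$

Fix $i$ and condition on the other coordinates of $v^*$. Each of the $k$ remaining sample laws has KL divergence at most $n\eta\gamma^2/(dk)\le\frac14\log k$ from the law in which row $i$ has no special cell. Since $k\ge4$, Fano's inequality shows that any estimate of $v_i^*$ is wrong with probability at least $1/4$.

The output $\pi_{\hat v}$ of a proper learner thus satisfies $\mathbb E\,\mathrm{err}(\hat v)\ge1/4$. Hence $\Pr(\mathrm{err}(\hat v)>1/8)\ge1/7>\delta$. Since $\log k\asymp\log(e\Gamma)$, the proof is complete. $\square$

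**Remark 1.** The factor $\sqrt{ul/\eta}$ in (b) is needed even for one policy. Let $p\le1/2$, $\pi\equiv1$ and $s=\sqrt{l/(8m)}$. Under $Q$, let $T\sim\mathrm{Bern}(\eta)$ be independent of $Y\in\{-1,0,1\}$, where $Q(Y=1)=(l/8+s)/u$ and $Q(Y=-1)=1/8$. For large $n$, Proposition 1 gives an admissible $P$ with $V_P(\pi)=F(\pi,0)=s$. Also for large $n$, the variable $\phi(\psi_\pi^{\rm IPW})$ has mean $s$ and variance at least $ul/(8\eta)=ns^2$. By the Berry–Esseen theorem, its sample mean is nonpositive with probability at least $0.15$ for large $n$. On that event, $\overline V(\pi)\le0=V_P(\pi)-s$.

### A.5 Proof of Lemma 1

Write $E_\pi=E_q(\pi)\cap\mathcal D$, and consider only policies with $|E_\pi|\le7m$. If there are none, take the empty list. Otherwise, fix one such policy $\pi_0$.

For each set $b$ of the form $E_\pi\cap E_{\pi_0}$, choose a policy $\pi_b$ that produces it. Next, among the policies that produce $b$, choose a representative $\pi_{b,b'}$ for each possible value $b'$ of $E_\pi\cap E_{\pi_b}$. The list consists of the policies $\mathrm{Maj}(\pi_0,\pi_b,\pi_{b,b'})$.

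By Sauer's lemma, there are at most $(7em/d)^d$ choices of $b$, and at most as many choices of $b'$ for each $b$. The pairwise intersections of $E_{\pi_0}$, $E_{\pi_b}$ and $E_{\pi_{b,b'}}$ are $b$, $b$ and $b'$. The majority of these three sets is therefore $b\cup b'$. This set is contained in $E_\pi$ for every $\pi$ that produces $(b,b')$. $\square$

### A.6 Proof of Theorem 4

The lower bound follows from Theorem 2, since simultaneous accuracy implies accuracy. For the upper bound, we may assume $\varepsilon\le1$, that is, $m\ge d+\tau$. No constant $c$ below depends on $K$.

**Step 1: $\Lambda_0$ is small and contains a good policy.** By Lemma 1 and $|\mathcal T|\le3/\varepsilon$,
$$\log\big(|\Lambda_0|\,|\mathcal T|\big)\le c\big(d\log(7em/d)+\log(3/\varepsilon)\big)\le c\,\varepsilon m .$$

By (5), we can fix $(\pi^*,q^*)\in\Pi\times\mathcal T$ with $F(\pi^*,q^*)\le\min\{1,U^*+2\varepsilon\}$. Write $E=E_{q^*}$. By (4), $\Pr(E(\pi^*))\le6/B=3m/n$. Hence, for each $j$, the Chernoff bound gives $|E(\pi^*)\cap\mathcal D_j|\le7m$, except with probability $e^{3(e-1)m-7m}\le e^{-\tau}$.

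We use the theorem of [18], specialized to the empty target concept:

> Let $\mathcal A$ be a family of sets of VC dimension at most $d'$ that contains $\emptyset$. Let a fixed rule assign to each sample $\mathcal D$ a set $A(\mathcal D)\in\mathcal A$ that is disjoint from $\mathcal D$. For three independent i.i.d. samples of size $n$, with probability at least $1-e^{-\tau}$, the set $\mathrm{Maj}(A(\mathcal D_1),A(\mathcal D_2),A(\mathcal D_3))$ has measure at most $c(d'+\tau)/n$.

Let $\mathcal A$ consist of the sets $E(h)\setminus E(\pi^*)$, where $h$ is a majority of three members of $\Pi$. By Sauer's lemma, its VC dimension is at most $cd$.

For the analysis only, let $h_{\mathcal D}$ be the first member of $\mathcal L(\mathcal D,q^*)$ with $E(h)\cap\mathcal D\subseteq E(\pi^*)$. If there is none, let $h_{\mathcal D}=\pi^*$. Then $A(\mathcal D)=E(h_{\mathcal D})\setminus E(\pi^*)$ is a rule of the required kind.

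Put $h^*=\mathrm{Maj}(h_{\mathcal D_1},h_{\mathcal D_2},h_{\mathcal D_3})$. With probability at least $1-4e^{-\tau}$, we have $h^*\in\Lambda_0$ by Lemma 1 and, by (4),
$$F(h^*,q^*)-F(\pi^*,q^*)\le B\Pr\big(E(h^*)\setminus E(\pi^*)\big)\le c\,\varepsilon^2 .$$
From now on, we condition on $\mathcal D_1,\mathcal D_2,\mathcal D_3$ and assume this event.

**Step 2: near-minimizers are close to each other.** Define
$$\lambda_k=K4^k\varepsilon,\qquad F^\star=\min_{k\ge0,\ h\in\Lambda_k,\ q\in\mathcal T}\big(F(h,q)+\lambda_k\big).$$
By (5) and Step 1, $F^\star\le\min\{1,U^*+c\varepsilon\}+\lambda_0$. For $(h,q)\in\Lambda_k\times\mathcal T$, put
$$r_k(h,q)=F(h,q)-F^\star+\lambda_{k+1}\ \ge\ 3\lambda_k .$$

Fix integers $k,j\ge0$, and let $r=2^j\lambda_k$ and $\rho=1+r$. Let $\mathcal G$ be the set of pairs in $\Lambda_k\times\mathcal T$ with $r_k(h,q)\le r$, and suppose that it is nonempty. Each $(h,q)\in\mathcal G$ has two properties:

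- (i) $F(h,q)\le F(h'',q'')+r$ for all $(h'',q'')\in\Lambda_{k+1}\times\mathcal T$. This holds because $F(h'',q'')\ge F^\star-\lambda_{k+1}$.
- (ii) $F(h,q)\le1+r$, and hence $Q|f_{h,q}|\le6\rho$ by (5).

Choose $(h_0,q_0)\in\mathcal G$ with the *smallest* threshold $q_0$, and define
$$H=I_{h_0}\,g_{q_0}^++2lW .$$
By (ii), $QH\le10\rho$. We claim that any two pairs in $\mathcal G$ satisfy
$$Q|f_{h,q}-f_{h',q'}|\le4\,Q\big[H\,\mathbf 1\{h\ne h'\}\big]+|q-q'|+3r. \tag{10}$$

To prove this, assume $q\le q'$. Write $f,f'$ for the two functions and $I,I'$ for the two indicators. Let $D=Q[H|I-I'|]=Q[H\mathbf 1\{h\ne h'\}]$. Decompose $g_{q'}=g^{\rm in}+g^{\rm out}$, where
$$g^{\rm in}=I_{h_0}g_{q'}^+-g_{q'}^-,\qquad g^{\rm out}=(1-I_{h_0})\,g_{q'}^+\ge0 .$$
Since $g_q$ is nonincreasing in $q$ and $q'\ge q_0$, we have $|g^{\rm in}|\le H$.

Let $h''=\mathrm{Maj}(h_0,h,h')\in\Lambda_{k+1}$, with indicator $I''$. We have $|I'-I''|\le|I-I'|$ everywhere, and $I''=II'$ wherever $I_{h_0}=0$. By (i),
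$$r\ge F(h',q')-F(h'',q')=Q[(I'-I'')g_{q'}]\ge Q[I'(1-I)g^{\rm out}]-D .$$
By monotonicity in the threshold, $f'-f\le(I'-I)g_{q'}$. Therefore
$$Q(f'-f)^+\le D+Q[I'(1-I)g^{\rm out}]\le2D+r .$$
Since $\Lambda_k\subseteq\Lambda_{k+1}$, property (i) also gives $Q(f-f')\le r+q'-q$. The identity $|f-f'|=2(f'-f)^++(f-f')$ now yields (10).

**Step 3: chaining.** Every member of $\Lambda_k$ is one fixed Boolean function of $3^{k+2}$ members of $\Pi$. Apply Haussler's bound to each of these members, under the law of $X$ induced by the normalized measure $H\,dQ$, and partition the thresholds into short intervals. By (10), for each $s\in(0,1]$, the functions indexed by $\mathcal G$ split into cells of $L_1(Q)$-diameter at most $s\rho+3r$. The logarithm of the number of cells is at most
$$c\,3^kd\log(e3^k/s)\le c\,4^kd\log(e/s).$$

Let $J$ be the least integer with $2^{-J}\rho\le r$. For each function $f$ indexed by $\mathcal G$ and each $0\le i\le J$, let $f_i$ be a fixed representative of its cell at scale $s=2^{-i}$. Then $Q|f-f_i|\le7\cdot2^{-i}\rho$, and
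$$f=f_0+\sum_{i=1}^J(f_i-f_{i-1})+(f-f_J).$$
Put $x=\tau+k+j+2$ and $\zeta=(4^kd+x)/m$. Since $\varepsilon\le\min\{1,r\}\le2r/\rho$,
$$\zeta\le c\,4^k2^j\varepsilon^2=\frac{c\,\varepsilon r}K\le\frac{c\,r^2}{K\rho}.$$

Consider first the terms at level $i\in\{0,\dots,J\}$, namely $f_0$ or $f_i-f_{i-1}$. They have $L_1(Q)$-norm at most $c\,2^{-i}\rho$, and there are at most $\exp(c\,4^kd(i+1))$ of them. Apply (6) with a union bound, allowing failure probability $2e^{-x-i-3}$ at level $i$. The deviations of these terms sum to at most
$$c\sum_{i=0}^J\Big(\sqrt{2^{-i}\rho\,\zeta\,(i+1)}+\zeta(i+1)\Big)\le c\sqrt{\rho\zeta}+c\,\zeta\log^2(4\rho/r)\le\frac{c\,r}{\sqrt K}.$$

The remaining terms $f-f_J$ have norm at most $4r$, and there are at most $|\mathcal G|$ of them. By Step 1,
$$\log|\mathcal G|\le c\,3^k\varepsilon m\le c\,mr/K .$$
Also, $x/m\le\zeta\le cr/K$. By (6) and a union bound, their deviations are at most $cr/\sqrt K$, except with probability $2e^{-x-2}$.

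For a large enough universal $K$, it follows that $\max_{\mathcal G}|F_n-F|\le r/16$, except with probability $e^{-x}$. Summed over $k$ and $j$, these probabilities total at most $e^{-\tau}$. For each pair, take the least $j$ with $r_k(h,q)\le2^j\lambda_k$. We conclude that, with probability at least $1-e^{-\tau}$,
$$|F_n(h,q)-F(h,q)|\le\tfrac18\,r_k(h,q)\qquad\text{for all }k\ge0,\ h\in\Lambda_k,\ q\in\mathcal T. \tag{11}$$

**Step 4: conclusion.** A pair attaining $F^\star$ has $F\le1$, since otherwise the threshold $q=1$ would improve it. Apply (5) and (6) to this one pair. Except with probability $e^{-\tau}$, and for $K$ large enough,
$$\hat U\le F^\star+c\varepsilon\le F^\star+\lambda_0/4. \tag{12}$$

Let $(\hat k,\hat\pi,\hat q)$ be the minimizer found by the algorithm, and write $F=F(\hat\pi,\hat q)$. By (11) and (12),
$$F\le\hat U-\lambda_{\hat k}+\tfrac18\big(F-F^\star+4\lambda_{\hat k}\big)\le\hat U+\tfrac18(F-\hat U)-\tfrac12\lambda_{\hat k}+\tfrac1{32}\lambda_0 .$$
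Hence $F\le\hat U$. Combining this with (12) and the bound on $F^\star$ from Step 2 gives
$$U(\hat\pi)\le F\le\hat U\le U^*+(c+2K)\,\varepsilon .$$
The total failure probability is at most $6e^{-\tau}\le\delta$. Finally, Proposition 1 identifies $U(\hat\pi)$ with the supremum of $V_P(\hat\pi)$ over admissible targets. $\square$
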